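\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[prop]{Definition}
\newtheorem{example}[prop]{Example}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Bbf}{\mathbf{B}}
\newcommand{\Cbf}{\mathbf{C}}
\newcommand{\Ebf}{\mathbf{E}}
\newcommand{\Hbf}{\mathbf{H}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\Ubf}{\mathbf{U}}
\newcommand{\Vbf}{\mathbf{V}}
\newcommand{\Wbf}{\mathbf{W}}
\newcommand{\Zbf}{\mathbf{Z}}
\newcommand{\Xe}{\mathcal{X}}
\newcommand{\Ye}{\mathcal{Y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fl}{\operatorname{fl}}

\title{A Short Proof That Randomized Bilinear Computation\\ for Matrix Multiplication Is Unbiased}
\author{Claude}
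\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malik and Becker showed that random signs and permutations, together with a rescaling, make an approximate formula for matrix multiplication correct in expectation at every recursion depth. We give a shorter proof. The formula is written as a sum of products $\Zbf_1\Abf\Zbf_2\Bbf\Zbf_3$. The randomization then conjugates the three matrices $\Zbf_i$ independently, and each conjugate averages to a multiple of the identity. The argument also covers rectangular matrices and shows exactly which orthogonal randomizations are unbiased.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $\Abf,\Bbf\in\Rb^{mn\times mn}$ be cut into blocks $\Abf_{kl},\Bbf_{k'l'}$ of size $m\times m$, with indices in $[n]=\{1,\dots,n\}$. A \emph{bilinear computation} with $R$ block products is a map of the form
\begin{equation}\label{eq:bc}
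f(\Abf,\Bbf)_{ij}=\sum_{r=1}^R w_{ijr}\Big(\sum_{k,l}u_{klr}\Abf_{kl}\Big)\Big(\sum_{k',l'}v_{k'l'r}\Bbf_{k'l'}\Big),\qquad i,j\in[n],
\end{equation}
with real coefficients. Multiplying out gives
\begin{equation}\label{eq:y}
f(\Abf,\Bbf)_{ij}=\sum_{k,l,k',l'}y_{klk'l'ij}\,\Abf_{kl}\Bbf_{k'l'},\qquad\text{where}\quad y_{klk'l'ij}=\sum_{r=1}^R u_{klr}v_{k'l'r}w_{ijr}.
\end{equation}
The formula returns $\Abf\Bbf$ when the tensor $\Ye=(y_{klk'l'ij})$ equals $\Xe=(\delta_{ik}\delta_{lk'}\delta_{l'j})$, as it does for Strassen's algorithm \cite{strassen}. Throughout, $\|\cdot\|$ is the Frobenius norm.

\begin{definition}[Approximate bilinear computation \cite{mb}]
The map $f$ is an \emph{$(n,\tau)$-ABC} if $\|\Ye-\Xe\|\le\tau$.
\end{definition}

Malik and Becker \cite{mb} randomize an ABC by permuting the blocks and flipping their signs. Their main result is that, after rescaling, the output has mean $\Abf\Bbf$, however large $\tau$ is and however many levels of recursion are used \cite[Propositions~3 and~6]{mb}. This note contains the following.
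\begin{itemize}
\item We prove that result in full (Propositions~\ref{prop:one} and~\ref{prop:recursive}). The only probabilistic calculation is the mean of one entry of an $n\times n$ matrix.
\item We deduce the rectangular case, which \cite{mb} expects to hold, and characterize the orthogonal matrices that can replace the signed permutations.
\item We give a short derivation of the bound on the bias in floating point arithmetic.
\end{itemize}
None of the proofs relies on an outside result.

\subsection{Related work}\label{sec:related}

The proof in \cite{mb} is elementary but computational. It expands each output block in terms of the random signs and permutations, with the algebra left to the reader. It then determines which products of six signs survive, and averages the remaining coefficients over three permutations. The expansion is carried out again for the recursive algorithm. We use the same properties of the signs and permutations, and the same order of averaging in the recursion. The difference is that we rewrite $f$ \emph{before} randomizing it, in a form where the three sources of randomness occupy separate factors. The expansion then never has to be made.

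The closest conceptual precursor is the fact that $\Xe$ is determined up to scale by its symmetries \cite{bi}. Grochow and Moore \cite[Section~3]{gm1} show this for three copies of any irreducible group of $n\times n$ matrices, and in \cite{gm2} they work with $\Xe$ as a twisted product of three identity matrices. For uniformly distributed permutations, their observation leads to a proof of unbiasedness through Schur's lemma. Our proof can be read as an explicit form of that viewpoint. It needs neither representation theory nor a group-invariant distribution, which \cite{mb} does not assume.

Both of our ingredients are classical. Writing multilinear maps on a matrix algebra as sums of words with matrix coefficients is standard in the theory of generalized polynomials; see e.g.\ \cite{amitsur}. Averaging the conjugates of a matrix to extract its diagonal or its trace is well known in matrix analysis \cite{bhatia}, and is called twirling in quantum information. We claim only their use to shorten the present proof.

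Other work also randomizes inexact formulas. Karppa and Kaski \cite{kk} use an incomplete version of Strassen's algorithm for Boolean products, and Harris \cite{harris} obtains an unbiased estimator of real products from it. Uffenheimer and Weinstein \cite{uw} use three random sign vectors to cancel error terms in convolution-based multiplication.

\section{Unbiasedness of randomized bilinear computation}\label{sec:main}

Section~\ref{sec:exact} contains the proof of the main result. Rounding errors are added in Section~\ref{sec:float}.

\subsection{In exact arithmetic}\label{sec:exact}

An $n\times n$ matrix $\Zbf$ acts on block matrices as $\Zbf\otimes\Ibf_m$, and we omit the second factor. Let $\Ebf_{ab}$ be the $n\times n$ matrix with a $1$ in position $(a,b)$ and zeros elsewhere.

Let $s(1),\dots,s(n)$ be independent uniform signs. Independently, let $\pi$ be a random permutation of $[n]$ such that each $\pi(c)$ is uniform on $[n]$. We call the matrix $\Mbf$ with entries $s(c)$ in positions $(\pi(c),c)$, and zeros elsewhere, a \emph{random signed permutation}.

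\begin{definition}[Randomized approximate bilinear computation \cite{mb}]\label{def:rand}
Let $f$ be an $(n,\tau)$-ABC. Define $\kappa$ by
\begin{equation}\label{eq:kappa}
1-\kappa=\frac1{n^3}\sum_{i,l,j}y_{illjij},
\end{equation}
and assume $\kappa\ne1$. For independent random signed permutations $\Mbf_1,\Mbf_2,\Mbf_3$, set
\begin{equation}\label{eq:fhat}
\hat f(\Abf,\Bbf)=(1-\kappa)^{-1}\,\Mbf_1^\top f(\Mbf_1\Abf\Mbf_2^\top,\ \Mbf_2\Bbf\Mbf_3^\top)\,\Mbf_3 .
\end{equation}
\end{definition}

\begin{prop}\label{prop:one}
For every $m\ge1$ and all $\Abf,\Bbf\in\Rb^{mn\times mn}$, we have $\Eb[\hat f(\Abf,\Bbf)]=\Abf\Bbf$.
\end{prop}

\begin{proof}
The only possibly nonzero block of $\Ebf_{ik}\Abf\Ebf_{lk'}\Bbf\Ebf_{l'j}$ is $\Abf_{kl}\Bbf_{k'l'}$, in position $(i,j)$. So \eqref{eq:y} says that
\begin{equation}\label{eq:words}
f(\Abf,\Bbf)=\sum y_{klk'l'ij}\;\Ebf_{ik}\,\Abf\,\Ebf_{lk'}\,\Bbf\,\Ebf_{l'j},
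\end{equation}
summed over all six indices. Substituting this in \eqref{eq:fhat} and moving parentheses,
\begin{equation}\label{eq:conjugated}
(1-\kappa)\hat f(\Abf,\Bbf)=\sum y_{klk'l'ij}\,(\Mbf_1^\top\Ebf_{ik}\Mbf_1)\,\Abf\,(\Mbf_2^\top\Ebf_{lk'}\Mbf_2)\,\Bbf\,(\Mbf_3^\top\Ebf_{l'j}\Mbf_3).
\end{equation}
For a random signed permutation $\Mbf$ and a fixed $\Zbf$, entry $(c,d)$ of $\Mbf^\top\Zbf\Mbf$ is $s(c)s(d)z_{\pi(c)\pi(d)}$. Its mean is $0$ if $c\ne d$ and $\tr(\Zbf)/n$ if $c=d$. That is,
\begin{equation}\label{eq:trace}
\Eb[\Mbf^\top\Zbf\Mbf]=\frac{\tr\Zbf}{n}\,\Ibf\qquad\text{for all }\Zbf\in\Rb^{n\times n}.
\end{equation}
The three factors in parentheses in \eqref{eq:conjugated} are independent, so each may be replaced by its mean. The right hand side therefore has mean $n^{-3}\sum y_{klk'l'ij}\,\delta_{ik}\delta_{lk'}\delta_{l'j}\,\Abf\Bbf=(1-\kappa)\Abf\Bbf$.
\end{proof}

The proof shows why the size of $\tau$ plays no role. Before rescaling, the randomization turns \emph{every} product $\Zbf_1\Abf\Zbf_2\Bbf\Zbf_3$ into $n^{-3}\tr(\Zbf_1)\tr(\Zbf_2)\tr(\Zbf_3)\,\Abf\Bbf$ on average, and every formula is a sum of such products.

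\begin{example}
Delete from Strassen's algorithm the product $(\Abf_{12}-\Abf_{22})(\Bbf_{21}+\Bbf_{22})$, which is used only in output block $(1,1)$. The remaining six products compute
\[
f(\Abf,\Bbf)=\Abf\Bbf-(\Ebf_{11}-\Ebf_{12})\,\Abf\,\Ebf_{22}\,\Bbf\,(\Ebf_{11}+\Ebf_{21}).
\]
The three coefficient matrices in the last term have trace $1$, so that term averages to $\frac18\Abf\Bbf$. Thus $\kappa=\frac18$, and the factor $\frac87$ removes the bias.
\end{example}

\subsubsection{The recursive algorithm}\label{sec:recursive}

Let $\hat F^{(0)}$ be the exact product of $m\times m$ matrices. For $q\ge1$, define $\hat F^{(q)}$ on matrices of order $mn^q$ by \eqref{eq:fhat}, with the $R$ block products in \eqref{eq:bc} evaluated by $\hat F^{(q-1)}$. Each level has its own triple $\Mbf_1,\Mbf_2,\Mbf_3$, independent of those at the other levels. This is the recursion of \cite[Section~2.1.1]{mb} in matrix form, as one sees from
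\[
(\Mbf_1\Abf\Mbf_2^\top)_{\pi_1(k)\pi_2(l)}=s_1(k)s_2(l)\Abf_{kl},\qquad
(\Mbf_1^\top\Cbf\Mbf_3)_{ij}=s_1(i)s_3(j)\Cbf_{\pi_1(i)\pi_3(j)},
\]
where $s_i$ and $\pi_i$ are the signs and the permutation of $\Mbf_i$.

\begin{prop}\label{prop:recursive}
For every $Q\ge0$ and all $\Abf,\Bbf\in\Rb^{mn^Q\times mn^Q}$, we have $\Eb[\hat F^{(Q)}(\Abf,\Bbf)]=\Abf\Bbf$.
\end{prop}

\begin{proof}
The case $Q=0$ holds by definition. For $Q\ge1$, fix the triple at the top level. The arguments of the $R$ calls to $\hat F^{(Q-1)}$ are then fixed, and the output is a fixed linear function of the values returned. By independence and induction, each returned value has the exact product as its mean. Averaging over the lower levels thus leaves $\hat f(\Abf,\Bbf)$ with block size $mn^{Q-1}$, and Proposition~\ref{prop:one} applies.
\end{proof}

This completes the proof of the main result of \cite{mb}. The rest of the note draws consequences from it.

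\subsubsection{Other shapes and other randomizations}\label{sec:other}

Suppose $\Abf$ has $n_1\times n_2$ blocks and $\Bbf$ has $n_2\times n_3$ blocks, of any compatible sizes. The matrices $\Ebf_{ik}$, $\Ebf_{lk'}$ and $\Ebf_{l'j}$ in \eqref{eq:words} are still square, of orders $n_1$, $n_2$ and $n_3$. If $\Mbf_i$ has order $n_i$ and $n^3$ is replaced by $n_1n_2n_3$, both proofs apply unchanged.

The distribution of the $\Mbf_i$ entered only through \eqref{eq:trace}, and that condition cannot be weakened.

\begin{prop}\label{prop:iff}
In Definition~\ref{def:rand}, let $\Mbf_1,\Mbf_2,\Mbf_3$ be any independent random orthogonal $n\times n$ matrices. Then $\Eb[\hat f(\Abf,\Bbf)]=\Abf\Bbf$ for all $f$ with $\kappa\ne1$ and all $\Abf,\Bbf$ if and only if each $\Mbf_i$ satisfies \eqref{eq:trace}.
\end{prop}

\begin{proof}
Sufficiency is the proof of Proposition~\ref{prop:one}. For necessity, let $\tr\Zbf\ne0$ and take $f(\Abf,\Bbf)=\Zbf\Abf\Bbf$. This has the form \eqref{eq:bc}, with $1-\kappa=\tr(\Zbf)/n$ and $(1-\kappa)\hat f(\Ibf,\Ibf)=\Mbf_1^\top\Zbf\Mbf_1$. Unbiasedness gives \eqref{eq:trace} for $\Mbf_1$ and this $\Zbf$, and matrices of nonzero trace span $\Rb^{n\times n}$. For $\Mbf_2$ and $\Mbf_3$, use $\Abf\Zbf\Bbf$ and $\Abf\Bbf\Zbf$.
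\end{proof}

\begin{example}
Malik and Becker suggest combining random signs with the Hadamard transform. Let $n\ge2$, let $\Hbf$ be orthogonal with entries $\pm n^{-1/2}$, and let $\Sbf,\Sbf'$ be independent diagonal matrices of independent uniform signs. Then $\Mbf=\Sbf'\Hbf\Sbf$ satisfies \eqref{eq:trace}. Indeed, averaging over $\Sbf'$ replaces $\Zbf$ by its diagonal part, conjugating by $\Hbf$ then makes every diagonal entry $\tr(\Zbf)/n$, and averaging over $\Sbf$ removes the other entries. Signs on one side are not enough: $\Eb[\Mbf^\top\Zbf\Mbf]$ has rank one for $\Mbf=\Hbf\Sbf$, $\Zbf=\Hbf\Ebf_{11}\Hbf^\top$, and also for $\Mbf=\Sbf\Hbf$, $\Zbf=\Ebf_{11}$.
\end{example}

\subsection{In floating point arithmetic}\label{sec:float}

We return to signed permutations, which are applied without rounding, and adopt the model of \cite[Section~2.2]{mb}. Each addition or multiplication has relative error at most $\varepsilon$. The double sums in \eqref{eq:bc} are formed row by row, and the blocks are multiplied by the standard algorithm. The inputs and coefficients are stored exactly, with the factor $(1-\kappa)^{-1}$ absorbed into the $w_{ijr}$. Write $\Ubf_r=(u_{klr})_{k,l}$, define $\Vbf_r$ and $\Wbf_r$ likewise, and put
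\[
N=4n+m+R-2,\qquad \Gamma=\sum_{r=1}^R\|\Ubf_r\|\,\|\Vbf_r\|\,\|\Wbf_r\|.
\]
The quantity $\Gamma$ is the growth factor studied by Dai and Lim \cite{dl}, and the proof below is the usual count of roundings \cite[Chapter~3]{higham}.

\begin{prop}\label{prop:float}
If $N\varepsilon\le0.01$, then
\[
\big\|\Eb[\fl(\hat f(\Abf,\Bbf))]-\Abf\Bbf\big\|\le1.01\,N\varepsilon\,|1-\kappa|^{-1}\,\Gamma\,\|\Abf\|\,\|\Bbf\|.
\]
\end{prop}

\begin{proof}
Each entry of $f(\Abf,\Bbf)$ is a sum of monomials $wuvab$. A monomial passes through at most $2n-1$ roundings in each of the two linear combinations, $m$ in the block product, one in the multiplication by $w$, and $R-1$ in the sum over $r$. The total is $N$, so its relative error is at most $(1+\varepsilon)^N-1\le1.01N\varepsilon$. With absolute values and the inequality taken entrywise,
\[
|\fl(f(\Abf,\Bbf))-f(\Abf,\Bbf)|\le1.01N\varepsilon\sum_{r=1}^R|\Wbf_r|\otimes\Big[\Big(\sum_{k,l}|u_{klr}|\,|\Abf_{kl}|\Big)\Big(\sum_{k',l'}|v_{k'l'r}|\,|\Bbf_{k'l'}|\Big)\Big].
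\]
By the Cauchy--Schwarz inequality, the two inner sums have norms at most $\|\Ubf_r\|\|\Abf\|$ and $\|\Vbf_r\|\|\Bbf\|$. The error therefore has norm at most $1.01N\varepsilon\Gamma\|\Abf\|\|\Bbf\|$. Signed permutations preserve norms, so the same bound, divided by $|1-\kappa|$, holds for $\fl(\hat f(\Abf,\Bbf))-\hat f(\Abf,\Bbf)$ in every realization. Now take expectations and use Proposition~\ref{prop:one}.
\end{proof}

Since $\Gamma\le\sqrt R\,\big(\sum_r\|\Ubf_r\|^2\|\Vbf_r\|^2\|\Wbf_r\|^2\big)^{1/2}$, this gives the bound of \cite[Proposition~12]{mb}.\footnote{The hypothesis there is printed as $N\varepsilon\le1.01$. The rounding lemma behind it needs $0.01$, as in \cite[Proposition~8]{mb}.} The rescaling costs little when $\tau$ is small, because \eqref{eq:kappa} and $\|\Xe\|=n^{3/2}$ give\footnote{The proof of \cite[Proposition~5]{mb} has $n^{-5/2}$ in place of $n^{-3/2}$. The choice $\Ye=(1-\kappa)\Xe$ shows that $n^{-3/2}$ cannot be improved. This does not affect unbiasedness.}
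\[
|\kappa|=n^{-3}|\langle\Xe-\Ye,\Xe\rangle|\le n^{-3/2}\tau .
\]

\section{Conclusion}\label{sec:conclusion}

The unbiasedness theorem of Malik and Becker follows from two identities: the representation \eqref{eq:words} and the average \eqref{eq:trace}. The second is also necessary, so a proposed orthogonal randomization can be tested on a single $n\times n$ matrix, without reference to the multiplication formula.

We have not changed the algorithm, and we have nothing to add to the bounds for a single realization in \cite[Proposition~4]{mb}. It would be useful to know which of the distributions allowed by Proposition~\ref{prop:iff} give the smallest variance for a given formula.

\end{document}
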